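\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\MM}{\mathcal M}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\ii}{\mathbf i}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
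\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Variance Reduction with Bregman Proximity Operators\\ for Nonsmooth Lipschitz Finite Sums in Non-Euclidean Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the average of $n$ nonsmooth convex functions which are $L$-Lipschitz on a common compact domain and are accessed one at a time through exact Bregman proximity operators. We give a variance reduced splitting method that uses $N\ge 2n$ calls on average. Its expected error is $O(\sqrt n\,L\log d/N)$ on the simplex with the $\ell_1$ norm and on $d\times d$ density matrices with the trace norm. The Bregman distances are the classical and quantum relative entropies. In a ball of radius $R$ of any finite-dimensional normed space, the same method with non-explicit kernels has expected error $O(\beta^2\tau_nLR/N)$. Here $\beta$ is the UMD constant, and $\tau_n$ is the largest mean norm of a randomly signed sum of $n$ vectors of the dual unit ball. We prove the lower bound $\Omega(\tau_nLR/N)$ on sufficiently long $\ell_p$-sums of the space, for all randomized methods and all kernels. In particular, for fixed $1<p<\infty$ and $N\ge4n$, the dimension-free minimax error in $\ell_p$ and in the Schatten class $S_p$ has exact order $n^{\max\{1/2,\,1-1/p\}}LR/N$.
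\end{abstract}

\section{Introduction}

Variance reduction and Bregman distances lower the cost of large convex problems in two different ways. The first reduces the dependence on the number of terms in a sum \cite{XZ}, and the second reduces the dependence on the dimension \cite{NJLS}. For smooth terms the two gains can be combined \cite{LLZ}. Dung and V\~u \cite{DV} combined them in a primal-dual splitting method, assuming that the sampled terms have Lipschitz gradients and that the primal and dual spaces both carry strongly convex kernels. We remove these two assumptions for the following problem.

\begin{problem}\label{prob}
Let $\XX\ne\{0\}$ be a finite-dimensional real normed space, let $C\subset\XX$ be nonempty, compact and convex, and let $n\ge2$. Let $h_1,\dots,h_n$ be convex functions with domain $C$ which are $L$-Lipschitz on $C$. The problem is to
\begin{equation}
\underset{x\in C}{\text{minimize}}\quad h(x)=\frac1n\sum_{i=1}^nh_i(x).
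\end{equation}
One call consists in evaluating a Bregman proximity operator of one $h_i$.
\end{problem}

Examples include $\ell_1$ regression over probability vectors, barycenters for optimal transport costs, and medians of quantum states in the trace distance.

The Euclidean case was settled, up to a logarithm, by Woodworth and Srebro \cite{WS}. If $C$ lies in a ball of radius $R$, then about $n+\sqrt nLR/\epsilon$ randomized calls give accuracy $\epsilon$. In high dimension this is optimal for small $\epsilon$, and deterministic methods need order $nLR/\epsilon$ calls.

For other norms the usual reductions lose a power of the dimension. Consider the simplex of $\RR^d$ with the $\ell_1$ norm. Passing to the Euclidean norm can multiply $L$ by $\sqrt d$. Dualizing the $h_i$, in order to smooth them or to apply a method such as \cite{DV}, places the dual variables in a cube. But a function that is $1$-strongly convex for the $\ell_\infty$ norm varies by at least $d/2$ on $[-1,1]^d$. Stochastic mirror descent \cite{NJLS} avoids this loss, but its bound is $L^2\log d/\epsilon^2$ calls, whatever the value of $n$.

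We show that both gains remain available without smoothness. Our method moves the primal variable by sampled Bregman proximal steps, and it moves the dual variables during occasional full passes. Both variables are read from a single potential, which does not separate into a primal and a dual part. With $N\ge2n$ calls on average, we obtain the following.
\begin{enumerate}
\item On the simplex and on density matrices, the expected error is $O(\sqrt nL\log d/N)$. Here we assume that $C$ contains a strictly positive point, and we use only the usual entropic proximity operators (Theorems \ref{t:simplex} and \ref{t:matrix}).
\item In every finite-dimensional normed space, there are kernels for which the expected error is $O(\beta^2\tau_nLR/N)$ (Theorem \ref{t:general}). The constants $\beta$ and $\tau_n$ are defined in Section \ref{s:const}.
\item The factor $\tau_n/N$ cannot be improved on long $\ell_p$-sums of the space (Theorem \ref{t:lower}). This determines the dimension-free minimax rate in $\ell_p$ and $S_p$ for $1<p<\infty$ and $N\ge4n$. It also shows that (i) is optimal up to a logarithmic factor, for suitable sets $C$ in dimension polynomial in $N$ (Corollary \ref{c:minimax}).
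\end{enumerate}
We know of no earlier method for Problem \ref{prob} on the simplex or on density matrices whose error is $\sqrt n/N$ up to logarithms.

Section 2 collects the tools and states three conditions on the potential. Section 3 analyzes the algorithm under these conditions, constructs the potentials, and proves the lower bound.

\medskip
\noindent{\bf Notations.} The norms of $\XX$ and $\XX^*$ are both written $\|\cdot\|$, and $|\cdot|$ is a Euclidean norm. By $\Gamma_0(\XX)$ we mean the proper lower semicontinuous convex functions on $\XX$. For a random vector $\eta$ we put $\|\eta\|_{L_2}=(\E\|\eta\|^2)^{1/2}$. A bar denotes the mean of an $n$-tuple, as in $\bar z=\frac1n\sum_iz_i$. The spaces
\[
\MM=\Big\{m\in\XX^n\ \Big|\ \sum_im_i=0\Big\},\qquad
\YY=\Big\{y\in(\XX^*)^n\ \Big|\ \sum_iy_i=0\Big\}
\]
are dual to each other under $\pair my=\sum_i\pair{m_i}{y_i}$. Unless stated otherwise, $\eps_1,\eps_2,\dots$ are independent uniform signs.

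\section{Preliminaries}

\subsection{Bregman distance}

For a function $\varphi$ differentiable at $x$, convex or not, we write
\[
D_\varphi(z,x)=\varphi(z)-\varphi(x)-\pair{z-x}{\nabla\varphi(x)}.
\]
A \emph{kernel} is a Legendre function, that is, an essentially smooth $\varphi\in\Gamma_0(\XX)$ which is strictly convex on $\inte\dom\varphi$ \cite[Section 26]{Rock}. For $x,z\in\inte\dom\varphi$ we have
\begin{equation}\label{e:sym}
D_\varphi(z,x)+D_\varphi(x,z)=\pair{z-x}{\nabla\varphi(z)-\nabla\varphi(x)}.
\end{equation}

Let $g\in\Gamma_0(\XX)$ have a bounded domain that meets $\inte\dom\varphi$, and let $y\in\XX^*$. The function $g-\pair\cdot y+D_\varphi(\cdot,x)$ attains its minimum. By the sum rule for subdifferentials, every minimizer lies in $\inte\dom\varphi$. The minimizer is therefore unique, and it equals
\[
(\nabla\varphi+\partial g)^{-1}(\nabla\varphi(x)+y).
\]
For the kernels constructed below, $\nabla\varphi$ is onto. This point is then the value of the Bregman proximity operator of $g$ at $\nabla\varphi^*(\nabla\varphi(x)+y)$.

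\subsection{Two constants of a normed space}\label{s:const}

\begin{definition}
The \emph{UMD constant} $\beta=\beta(\XX)$ is the least number such that
\[
\Big\|\theta_0x_0+\sum_{t=1}^T\theta_t(x_t-x_{t-1})\Big\|_{L_2}\le\beta\|x_T\|_{L_2}
\]
for all square integrable $\XX$-valued martingales $(x_t)_{0\le t\le T}$ and all $\theta_t\in[-1,1]$. We also set $\tau_0=0$ and
\[
\tau_n=\tau_n(\XX)=\max\Big\{\E\Big\|\sum_{i=1}^n\eps_iv_i\Big\|\ \Big|\ v_i\in\XX^*,\ \|v_i\|\le1\Big\}.
\]
\end{definition}

We use the following standard facts \cite{HNVW}. First, $\beta(\XX^*)=\beta(\XX)$. Second, for $1<p<\infty$, the spaces $\ell_p$ and $S_p$ are UMD spaces and their duals have Rademacher type $\min\{2,p/(p-1)\}$. Hence, for $\XX=\ell_p^d$ or $S_p^d$,
\begin{equation}\label{e:lp}
\beta\le c_p\quad\text{and}\quad\tau_n\le c_p\,n^{\max\{1/2,\,1-1/p\}},
\end{equation}
where $c_p$ depends only on $p$. We also use the Khintchine--Kahane inequality \cite{LO}, which holds in every normed space:
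\begin{equation}\label{e:KK}
\Big\|\sum_i\eps_iv_i\Big\|_{L_2}\le\sqrt2\;\E\Big\|\sum_i\eps_iv_i\Big\|.
\end{equation}

\begin{lemma}\label{l:tau}
The sequence $(\tau_n)$ is nondecreasing and subadditive. Moreover:
\begin{enumerate}
\item $\tau_n\ge\sqrt{n/2}$ and $\tau_{8n}\ge2\tau_n$.
\item For $v_1,\dots,v_n\in\XX^*$, we have $\|\sum_i\eps_iv_i\|_{L_2}\le4\tau_n(\frac1n\sum_i\|v_i\|^2)^{1/2}$.
\item For independent centered $\XX^*$-valued $\eta_1,\dots,\eta_n$, we have $\|\sum_i\eta_i\|_{L_2}\le8\tau_n(\frac1n\sum_i\|\eta_i\|_{L_2}^2)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity and subadditivity are immediate. Let $k_i\ge1$ be integers, let $\|v_i\|\le\sqrt{k_i}$, and let $S_1,\dots,S_n$ be independent, with $S_i$ a sum of $k_i$ independent signs. Then $(S_i)$ has the law of $(\eps_i|S_i|)$, and $\E|S_i|\ge\sqrt{k_i/2}$ by \eqref{e:KK}. Jensen's inequality and the contraction principle give
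\begin{equation}\label{e:split}
\E\Big\|\sum_i\eps_iv_i\Big\|\le\sqrt2\;\E\Big\|\sum_iS_i\frac{v_i}{\sqrt{k_i}}\Big\|\le\sqrt2\,\tau_{k_1+\dots+k_n}.
\end{equation}

(i): Apply \eqref{e:split} first to a single vector, and then with all $k_i=8$.

(ii): Normalize so that $\sum_i\|v_i\|^2=n$, and take $k_i=\lfloor\|v_i\|^2\rfloor+1$. Then $\sum_ik_i\le2n$. Now use \eqref{e:KK}, \eqref{e:split} and $\tau_{2n}\le2\tau_n$.

(iii): Symmetrization gives $\|\sum_i\eta_i\|_{L_2}\le2\|\sum_i\eps_i\eta_i\|_{L_2}$. Apply (ii) conditionally on $(\eta_i)$.
\end{proof}

The next lemma is the decoupling inequality of Hitczenko and McConnell. The short proof is due to Montgomery-Smith \cite{MS}.

\begin{lemma}\label{l:dec}
Let $\omega_1,\omega_1',\dots,\omega_T,\omega_T'$ be independent and identically distributed. Let $\phi_t$ be bounded measurable $\XX$-valued functions that have mean zero in their last variable. Put $e_t=\phi_t(\omega_1,\dots,\omega_{t-1},\omega_t)$ and $e_t'=\phi_t(\omega_1,\dots,\omega_{t-1},\omega_t')$. Then, for every $x_0\in\XX$,
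\[
\Big\|\sum_te_t'\Big\|_{L_2}\le\beta\Big\|x_0+\sum_te_t\Big\|_{L_2}.
\]
\end{lemma}

\begin{proof}
Given the past, $e_t$ and $e'_t$ are centered and exchangeable. Hence $\frac12(e_1+e_1'),\frac12(e_1-e_1'),\frac12(e_2+e_2'),\dots$ are the increments of a martingale from $x_0$ to $x_0+\sum_te_t$. Apply the definition of $\beta$ with the coefficients $0,1,-1,1,-1,\dots$
\end{proof}

\subsection{Assumptions}

The state of the algorithm is a pair $(\xi,m)\in\XX^*\times\MM$. Its geometry is described by the following conditions, which do not involve the $h_i$.

\begin{assumption}\label{as}
We are given a set $B\subset\XX$, a function $U\colon\XX^*\times\MM\to\RR$, a point $\xi_0\in\XX^*$, and numbers $\rho,\Delta>0$. To each state $(\xi,m)$ there correspond a kernel $\varphi$, a point $x\in\inte\dom\varphi$ and a tuple $y\in\YY$. The set $\Omega=\inte\dom\varphi$ is the same for all states, and the following hold at every state.
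\begin{enumerate}
\item[(A1)] For all $z\in\Omega$, with $\zeta=\nabla\varphi(z)-\nabla\varphi(x)$,
\[
U(\xi+\zeta,m)\le U(\xi,m)+\pair x\zeta+D_\varphi(x,z).
\]
\item[(A2)] For all $z_1,\dots,z_n\in\Omega$, with $c=(\bar z-z_i)_{i}\in\MM$,
\[
U(\xi,m+c)\le U(\xi,m)+\pair cy+\sum_iD_\varphi(z_i,x).
\]
\item[(A3)] For all $u\in B$,
\[
V_u(\xi,m):=U(\xi,m)-U(\xi_0,0)-\pair u{\xi-\xi_0}\ \ge\ \rho\sum_i\|m_i\|-\Delta.
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{r:euclid}
Let $B$ be the ball of radius $R$ in a Euclidean space. Assumption \ref{as} holds with $U=\frac12|\xi|^2+\frac12\sum_i|m_i|^2$, $\varphi=\frac12|\cdot|^2$, $(x,y)=(\xi,m)$, $\xi_0=0$, $\rho=R/\sqrt n$ and $\Delta=R^2$.
\end{remark}

\section{Main results}

All our upper bounds come from one algorithm.

\begin{algorithm}\label{alg}
Fix data satisfying Assumption \ref{as} and an integer $P\ge1$. Set $\gamma=\rho/L$ and $(\xi,m)=(\xi_0,0)$.

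\smallskip\noindent{\bf Repeat} until $P$ passes have been made:
\begin{enumerate}
\item[1.] Let $(\varphi,x,y)$ correspond to the current state. Define the points
\begin{equation}\label{e:z}
z_i=(\nabla\varphi+\gamma\partial h_i)^{-1}(\nabla\varphi(x)+y_i),\qquad 1\le i\le n,
\end{equation}
which are computed only when needed.
\item[2.] Draw $i$ uniformly from $\{0,1,\dots,n\}$, independently of the past.
\item[3.] If $i\ge1$, compute $z_i$ and set $\xi\leftarrow\xi+\nabla\varphi(z_i)-\nabla\varphi(x)$.
\item[4.] If $i=0$, make a \emph{pass}: compute $z_1,\dots,z_n$ and set $m_j\leftarrow m_j+\bar z-z_j$ for all $j$.
\end{enumerate}
{\bf Output} $\hat x=\frac1n\sum_i\hat z_i$, where $\hat z_i$ is the average of $z_i$ over the $P$ passes.
\end{algorithm}

\begin{remark}\leavevmode
\begin{enumerate}
\item A pass costs $n$ calls and is preceded, on average, by $n$ single calls. The expected number of calls is therefore $2nP$.
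\item In the setting of Remark \ref{r:euclid}, step 3 reads $x\leftarrow\operatorname{prox}_{\gamma h_i}(x+y_i)$. This is the step of Point-SAGA \cite{Defazio}. Here the control variates $y_i$ are refreshed by full passes at random times, as in loopless SVRG \cite{KHR}.
\item Only passes modify $m$. Thus $m$ records, with no sampling error, the disagreement between the points that form the output. This will let us bound the objective error itself. The bounds in \cite{DV} concern the gap function evaluated at a fixed saddle point.
\end{enumerate}
\end{remark}

The basic estimate does not use the Lipschitz property.

\begin{lemma}\label{l:main}
Let Assumption \ref{as} hold, let $L>0$, and let $h_1,\dots,h_n\in\Gamma_0(\XX)$ have bounded domains that meet $\Omega$. Then, for every $u\in B\cap\dom h$,
\[
\E\Big[\frac1n\sum_i\big(h_i(\hat z_i)+L\|\hat z_i-\hat x\|\big)\Big]\le h(u)+\frac{L\Delta}{\rho nP}.
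\]
\end{lemma}

\begin{proof}
Fix a state and put $\zeta_i=\nabla\varphi(z_i)-\nabla\varphi(x)$. By \eqref{e:z}, $y_i-\zeta_i\in\gamma\partial h_i(z_i)$. Since $\sum_iy_i=0$, we get
\begin{equation}\label{e:Q}
Q:=\gamma\sum_i\big(h_i(z_i)-h_i(u)\big)\le\sum_i\pair{z_i}{y_i}-\sum_i\pair{z_i-u}{\zeta_i}.
\end{equation}
By (A1), drawing $i\ge1$ increases $V_u$ by at most $\pair{x-u}{\zeta_i}+D_\varphi(x,z_i)$. By (A2), drawing $0$ increases it by at most $-\sum_i\pair{z_i}{y_i}+\sum_iD_\varphi(z_i,x)$. By \eqref{e:sym} and \eqref{e:Q}, the sum of these $n+1$ bounds is
\[
\sum_i\pair{z_i-u}{\zeta_i}-\sum_i\pair{z_i}{y_i}\le-Q.
\]

Let $W_k$ be the value of $V_u$ after $k$ iterations, plus the sum of the values of $Q$ at the passes made so far. Keep $W_k$ constant after termination. The $n+1$ outcomes are equally likely, so the last display shows that $(W_k)$ is a supermartingale. We have $W_0=0$, and each $W_k$ takes finitely many values. By (A3),
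\[
W_k\ge-\Delta-\gamma P\sum_i\big(h_i(u)-\min h_i\big).
\]
The algorithm terminates almost surely. By Fatou's lemma, the terminal value $W_\infty$ satisfies $\E W_\infty\le0$.

At termination $m_i=P(\hat x-\hat z_i)$. Hence (A3) and convexity give
\[
W_\infty\ge\rho P\sum_i\|\hat z_i-\hat x\|-\Delta+\gamma P\sum_i\big(h_i(\hat z_i)-h_i(u)\big).
\]
Take expectations and divide by $\gamma nP$.
\end{proof}

\begin{corollary}\label{c:main}
Consider Problem \ref{prob}. Let Assumption \ref{as} hold, with $C\subset B$ and $C\cap\Omega\ne\varnothing$.
\begin{enumerate}
\item With $N=2nP$, Algorithm \ref{alg} satisfies $\E h(\hat x)-\min h\le2L\Delta/(\rho N)$.
\item For every $N\ge4n$, there is a method that never makes more than $N$ calls and has expected error at most $16L\Delta/(\rho N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): The points $\hat z_i$ and $\hat x$ lie in $C$, so $h_i(\hat x)\le h_i(\hat z_i)+L\|\hat z_i-\hat x\|$. Apply Lemma \ref{l:main} to a minimizer $u$.

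(ii): Take $P=\lfloor N/(4n)\rfloor\ge N/(8n)$. The number of calls depends only on the indices, which can be drawn in advance. By Markov's inequality, it is at most $N$ with probability at least $1/2$. Redraw the indices until this happens. The error is nonnegative, so this conditioning at most doubles its expectation.
\end{proof}

\begin{remark}
A further term $f\in\Gamma_0(\XX)$ can be split off, provided that $\dom f$ lies in $C$ and meets $\Omega$. It need not be Lipschitz. Run the algorithm on the $2n$ functions $h_1,\dots,h_n,f,\dots,f$ and return $\tilde x=\frac1n\sum_{i>n}\hat z_i$. Then
\[
f(\tilde x)\le\frac1n\sum_{i>n}f(\hat z_i)\quad\text{and}\quad\sum_{i\le n}\|\hat z_i-\tilde x\|\le\sum_{i\le2n}\|\hat z_i-\hat x\|.
\]
Lemma \ref{l:main} now gives $\E(f+h)(\tilde x)-\min(f+h)\le L\Delta/(\rho nP)$, where $\rho$ and $\Delta$ are the constants for $2n$ terms.
\end{remark}

It remains to construct potentials with a small ratio $\Delta/\rho$. On the simplex there is one in closed form. For $\xi\in\RR^d$ and $m=(m_{ij})\in\MM$, put
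\begin{equation}\label{e:simplex}
\sigma_j=\Big(e^{2\xi_j}+\frac1{16}\sum_{i=1}^nm_{ij}^2\Big)^{1/2},\quad
U=\sum_{j=1}^d\sigma_j,\quad x_j=\frac{e^{2\xi_j}}{\sigma_j},\quad y_{ij}=\frac{m_{ij}}{16\sigma_j}.
\end{equation}
Thus $(x,y)=\nabla U(\xi,m)$. At every state take $\varphi(z)=\frac12\sum_j(z_j\log z_j-z_j)$, so that $D_\varphi$ is half the Kullback--Leibler divergence.

\begin{theorem}\label{t:simplex}
Let $\XX=\ell_1^d$ and let $B$ be the probability simplex. The data \eqref{e:simplex} satisfy Assumption \ref{as} with $\xi_0=-(\log d)(1,\dots,1)$, $\rho=1/(5\sqrt n)$ and $\Delta=\log(2d)$. Consequently, if in Problem \ref{prob} the set $C\subset B$ contains a strictly positive vector, then with $N=2nP$ calls on average,
\[
\E h(\hat x)-\min h\le\frac{10\sqrt n\,L\log(2d)}N.
\]
\end{theorem}

\begin{proof}
We check (A1) and (A2) one coordinate at a time and omit the index $j$. Note that $0<x\le\sigma$.

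(A1): For fixed $m$ we have $\partial_\xi\log x=2-x/\sigma\in[1,2]$. Therefore $x(\xi+t)-x(\xi)$ lies between $0$ and $x(\xi)(e^{2t}-1)$ for every real $t$. Integrating from $0$ to $\zeta=\frac12\log(z/x)$ yields
\[
\sigma(\xi+\zeta)-\sigma(\xi)-x\zeta\le\frac x2\big(e^{2\zeta}-1-2\zeta\big)=D_\varphi(x,z).
\]

(A2): Put $\alpha^2=\sum_i(z_i-x)^2$. The vector $c=(\bar z-z_i)_i\in\RR^n$ satisfies $|c|\le\alpha$. The square root is concave, and $\sigma$ is $\frac14$-Lipschitz in $m$. Hence
\[
\sigma(m+c)-\sigma(m)-\pair cy\le\min\Big\{\frac{|c|^2}{32\sigma},\frac{|c|}2\Big\}
\le\frac{\alpha^2}{\max\{32x,2\alpha\}}\le\frac{\alpha^2}{4(x+\alpha/3)}.
\]
Bernstein's inequality $(1+t)\log(1+t)-t\ge t^2/(2+2|t|/3)$, valid for $t>-1$, gives
\[
D_\varphi(z_i,x)\ge\frac{(z_i-x)^2}{4(x+\alpha/3)}.
\]
Summing over $i$ proves (A2).

(A3): By the Cauchy--Schwarz inequality, $\sigma_j\ge\frac35e^{\xi_j}+\frac1{5\sqrt n}\sum_i|m_{ij}|$. Also $U(\xi_0,0)=1$. With $s=\max_j\xi_j$, we obtain
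\[
V_u(\xi,m)-\rho\sum_i\|m_i\|\ge\tfrac35e^s-s-1-\log d\ge-\log(5d/3).
\]
The error bound follows from Corollary \ref{c:main}.
\end{proof}

Matrices require a different potential. Let $\XX$ be the space of Hermitian $d\times d$ matrices, $d\ge2$, with the trace norm $\|\cdot\|_1$ and the pairing $\tr(ab)$. We write $\|\cdot\|_F$ for the Frobenius norm and $\ii$ for the imaginary unit, and we identify scalars with multiples of the identity. Let $\varphi(x)=\tr(x\log x-x)$, so that $D_\varphi$ is the quantum relative entropy. For $x\succ0$ and Hermitian $b$, define
\begin{equation}\label{e:Psi}
\Psi(x,b)=\int_0^\infty\Big(\log|\det(x+t+\ii b)|-\log\det(x+t)\Big)\,dt.
\end{equation}
Given $x$, write $a^{[t]}=(x+t)^{-1/2}a(x+t)^{-1/2}$. The integrand equals $\frac12\log\det(1+(b^{[t]})^2)$, so it is nonnegative. The integrand and its first derivatives are $O((1+t)^{-2})$, locally uniformly in $(x,b)$. We may therefore differentiate under the integral. Carrying out the integration gives
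\[
\Psi(x,b)=\tr(x\log x)-\re\tr\big((x+\ii b)\log(x+\ii b)\big),
\]
with the principal logarithm. Thus $\Psi$ compares the entropy with its complex extension.

In the next two lemmas and in Theorem \ref{t:matrix}, the uniform signs $\eps_1,\dots,\eps_n$ need only be $4$-wise independent. For $m\in\MM$, put $m^\eps=\sum_i\eps_im_i$ and
\begin{equation}\label{e:Phi}
\Phi(x,m)=\tfrac94\varphi(x)-\tfrac14\E\Psi(x,m^\eps).
\end{equation}

\begin{lemma}\label{l:rem}
Let $x,x',z_1,\dots,z_n\succ0$, let $m\in\MM$, and let $c=(\bar z-z_i)_i$. Then
\[
D_\Phi\big((x',m+c),(x,m)\big)\ge D_\varphi(x',x)-\sum_iD_\varphi(z_i,x).
\]
\end{lemma}

\begin{proof}
We need three elementary facts. Put $\kappa(\lambda)=\lambda-\log(1+\lambda)$ for $\lambda>-1$.

First, for $z\succ0$, direct differentiation gives $\frac d{dt}D_\varphi(z+t,x+t)=-\tr\kappa((z-x)^{[t]})$. Since $D_\varphi(z+t,x+t)\to0$ as $t\to\infty$,
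\begin{equation}\label{e:int}
D_\varphi(z,x)=\int_0^\infty\tr\kappa\big((z-x)^{[t]}\big)\,dt.
\end{equation}

Second, write a Hermitian matrix $A\succ-1$ as $A^\flat+A^\sharp$, where $A^\flat$ keeps the eigenvalues at most $4$ and $A^\sharp$ keeps the others. The function $\kappa(\lambda)/\lambda^2$ decreases, $\kappa(\lambda)/\lambda$ increases, and $\kappa(4)>2$. Hence
\begin{equation}\label{e:flat}
\tfrac12\|A^\flat\|_F^2+2\|A^\sharp\|_1\le4\tr\kappa(A).
\end{equation}

Third, for complex matrices $Z=Z_1+Z_2$,
\begin{equation}\label{e:det}
\log|\det(1+Z)|-\re\tr Z\le\tfrac12\|Z_1\|_F^2+2\|Z_2\|_1.
\end{equation}
To see this, let $\ell(s)=(s^2-1)/2$ on $[0,1]$ and $\ell(s)=\log s$ for $s\ge1$. Then $\ell$ is $1$-Lipschitz and $\log s\le\ell(s)\le(s^2-1)/2$. So the function $\lambda\mapsto\ell(|1+\lambda|)-\re\lambda$ is $2$-Lipschitz on $\mathbb C$ and is at most $|\lambda|^2/2$. This proves \eqref{e:det} for scalars. In general, choose an orthonormal basis in which $Z$ is triangular, and sum the scalar inequality over the diagonal. The diagonal of $Z_1$ has $\ell_2$ norm at most $\|Z_1\|_F$, and that of $Z_2$ has $\ell_1$ norm at most $\|Z_2\|_1$.

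Now fix $t$ and put
\[
H=(x'-x)^{[t]},\qquad A_i=(z_i-x)^{[t]},\qquad\theta_i=\bar\eps-\eps_i.
\]
Since $c^\eps=\sum_i\theta_i(z_i-x)$, the first-order remainder of the integrand of \eqref{e:Psi}, from $(x,m^\eps)$ to $(x',m^\eps+c^\eps)$, is
\begin{equation}\label{e:remt}
\log|\det(1+Z)|-\re\tr Z+\tr\kappa(H),\qquad Z=J\Big(H+\ii\sum_i\theta_iA_i\Big).
\end{equation}
Here $J=(1+\ii(m^\eps)^{[t]})^{-1}$ has operator norm at most $1$. Take
\[
Z_1=J\Big(H^\flat+\ii\sum_i\theta_iA_i^\flat\Big),\qquad Z_2=J\Big(H^\sharp+\ii\sum_i\theta_iA_i^\sharp\Big).
\]
The matrix $(\E\theta_i\theta_j)_{i,j}$ is an orthogonal projection. Moreover, Hermitian and skew-Hermitian matrices are orthogonal for the real Frobenius inner product. Therefore
\[
\E\|Z_1\|_F^2\le\|H^\flat\|_F^2+\sum_i\|A_i^\flat\|_F^2,\qquad
\E\|Z_2\|_1\le\|H^\sharp\|_1+\sum_i\|A_i^\sharp\|_1.
\]
By \eqref{e:det} and \eqref{e:flat}, the expectation of the remainder \eqref{e:remt} is at most $5\tr\kappa(H)+4\sum_i\tr\kappa(A_i)$. We integrate in $t$ and use \eqref{e:int} to get
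\[
\E D_\Psi\big((x',m^\eps+c^\eps),(x,m^\eps)\big)\le5D_\varphi(x',x)+4\sum_iD_\varphi(z_i,x).
\]
The claim now follows from \eqref{e:Phi}.
\end{proof}

\begin{lemma}\label{l:coer}
Let $u\succ0$ with $\tr u=1$, let $b$ be Hermitian, and let $m\in\MM$. Then
\begin{enumerate}
\item $\Psi(u,b)\ge\frac12\|b\|_1-\log(2d)-\frac12$;
\item $\sum_i\|m_i\|_1\le\sqrt{3n}\;\E\|m^\eps\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For $\theta\in[0,1]$ and $t>0$, the matrix $W=\theta u+t+\ii b$ has positive definite Hermitian part, and so does $W^{-1}$. Thus $\partial_\theta\log|\det W|=\re\tr(uW^{-1})\ge0$, which gives $|\det(u+t+\ii b)|\ge|\det(t+\ii b)|$. We also have $\det(u+t)\le(t+1/d)^d$.

Let $b_1,\dots,b_d$ be the eigenvalues of $b$, and put $s=\|b\|_1$. We may assume that $s>0$. The integrand in \eqref{e:Psi} is nonnegative, so
\[
\Psi(u,b)\ge\int_0^s\sum_k\frac12\log\Big(1+\frac{b_k^2}{t^2}\Big)dt-\int_0^sd\,\log\Big(1+\frac1{td}\Big)dt.
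\]
The first integral is at least $\sum_k\int_0^{|b_k|}\log(|b_k|/t)\,dt=s$. The second equals $sd\log(1+\frac1{sd})+\log(1+sd)$, which is at most $1+\log d+\log(1+s)$. Finally, $\log(1+s)\le\log2+(s-1)/2$.

(ii): We use the truncation argument of Haagerup and Musat \cite{HM}. Let $\nu$ be the maximum of $\sum_i\pair{m_i}{v_i}$ over Hermitian $v_i$ with $\sum_iv_i^2\preceq1$. Taking $v_i=\operatorname{sign}(m_i)/\sqrt n$ shows that $\sum_i\|m_i\|_1\le\sqrt n\,\nu$.

Let $(v_i)$ be a maximizer and put $Y=\sum_i\eps_iv_i$. By $4$-wise independence and the inequality $(A+A^*)^2\preceq2(AA^*+A^*A)$,
\[
\E Y^4=\Big(\sum_iv_i^2\Big)^2+\sum_{i<j}(v_iv_j+v_jv_i)^2\preceq1+2\sum_{i\ne j}v_iv_j^2v_i\preceq3.
\]
Write $Y=Y_1+Y_2$, where $Y_1$ is obtained by clipping the eigenvalues of $Y$ to $[-\theta,\theta]$ with $\theta=\sqrt3/2$. Since $(|\lambda|-\theta)_+\le\lambda^2/(4\theta)$, we have $\E Y_2^2\preceq\frac14$. Put $v_i'=\E[\eps_iY_2]$. Expanding $\E(Y_2-\sum_i\eps_iv_i')^2\succeq0$ gives $\sum_i(v_i')^2\preceq\frac14$. Hence
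\[
\nu=\E\pair{m^\eps}{Y_1}+\sum_i\pair{m_i}{v_i'}\le\theta\,\E\|m^\eps\|_1+\frac\nu2,
\]
and so $\nu\le\sqrt3\,\E\|m^\eps\|_1$.
\end{proof}

Lemma \ref{l:rem} with all $z_i=x$ shows that $\Phi(\cdot,m)-\varphi$ is convex on the positive definite cone. Since $\varphi$ is a Legendre function of superlinear growth, the maximum in
\begin{equation}\label{e:matrix}
U(\xi,m)=\max_{x'\succ0}\big\{\pair{x'}\xi-\Phi(x',m)\big\}
\end{equation}
is attained at a unique $x\succ0$, and $\nabla_x\Phi(x,m)=\xi$. To the state $(\xi,m)$ we attach the kernel $\varphi$, this point $x$, and $y=-\nabla_m\Phi(x,m)\in\YY$.

\begin{theorem}\label{t:matrix}
Let $B$ be the set of $d\times d$ density matrices, $d\ge2$, with the trace norm. The data \eqref{e:matrix} satisfy Assumption \ref{as} with $\xi_0=-\frac94\log d$, $\rho=1/(14\sqrt n)$ and $\Delta=3\log d$. Consequently, if in Problem \ref{prob} the set $C\subset B$ contains a positive definite matrix, then with $N=2nP$ calls on average,
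\[
\E h(\hat x)-\min h\le\frac{84\sqrt n\,L\log d}N.
\]
\end{theorem}

\begin{proof}
For all $\zeta\in\XX^*$ and $c\in\MM$, the definitions of $x$ and $y$ give
\begin{multline*}
U(\xi+\zeta,m+c)-U(\xi,m)-\pair x\zeta-\pair cy\\
=\max_{x'\succ0}\big\{\pair{x'-x}\zeta-D_\Phi\big((x',m+c),(x,m)\big)\big\}.
\end{multline*}
Taking $\zeta=0$ and applying Lemma \ref{l:rem} proves (A2). Now take $c=0$ and $\zeta=\nabla\varphi(z)-\nabla\varphi(x)$. The same lemma, with all $z_i=x$, bounds the right-hand side by $\max_{x'}\{\pair{x'-x}\zeta-D_\varphi(x',x)\}$. This maximum is attained at $x'=z$, and it equals $D_\varphi(x,z)$ by \eqref{e:sym}. This proves (A1).

By continuity, it suffices to check (A3) for positive definite $u\in B$. The point attached to $(\xi_0,0)$ is $x_0=1/d$, and $D_\varphi(u,x_0)\le\log d$. We take $x'=u$ in \eqref{e:matrix} and use Lemma \ref{l:coer}:
\begin{align*}
V_u(\xi,m)&\ge-\tfrac94D_\varphi(u,x_0)+\tfrac14\E\Psi(u,m^\eps)\\
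&\ge\frac1{8\sqrt{3n}}\sum_i\|m_i\|_1-\frac52\log d-\frac{\log2}4-\frac18.
\end{align*}
Since $8\sqrt3<14$ and $\frac14\log2+\frac18<\frac12\log2$, condition (A3) follows. Now apply Corollary \ref{c:main}.
\end{proof}

\begin{remark} We compare the two entropic results with earlier work.
\begin{enumerate}
\item Stochastic mirror descent \cite{NJLS} has error $O(L\sqrt{\log d/N})$. Our bounds are smaller once $N$ exceeds a constant multiple of $n\log d$. The Euclidean bound of \cite{WS} has $\sqrt d$ in place of our $\log d$.
\item The Bregman variance reduction methods of \cite{DV,LLZ,DEH} assume that the sampled terms are smooth or relatively smooth. So does the variance reduced proximal point method of \cite{TO}.
\item The idea of coupling the primal and dual regularizers to avoid the cost of the cube is due to Sherman \cite{Sherman}, who treated bilinear games deterministically. Jambulapati and Tian \cite{JT} extended it to games between a box and the density matrices. Our potentials follow this idea, but they allow sampling and arbitrary Lipschitz convex terms. Inequality \eqref{e:det} is a variant of Carleman's determinant bound.
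\item On the simplex, the work outside the calls is $O(d)$ elementary operations per call, because the sums $\sum_im_{ij}^2$ change only during passes. For matrices, each step also solves the convex problem \eqref{e:matrix}, which does not involve the $h_i$. The expectation in \eqref{e:Phi} can be taken over $O(n^2)$ sign vectors \cite{ABI}.
\end{enumerate}
\end{remark}

We turn to an arbitrary norm. The potential will be the conjugate of the function given by the next lemma. Inequality \eqref{e:key} takes the place of strong convexity in the primal and dual variables.

\begin{lemma}\label{l:bell}
Let $R>0$ and $\Gamma=8\beta^2\tau_n$. For $w=(x,y)\in\XX\times\YY$, put
\[
\Lambda(w)=\frac12\|x\|^2+\frac{\Gamma^2}{2n}\sum_i\|y_i\|^2.
\]
There is a $C^\infty$ function $r\colon\XX\times\YY\to[0,\infty)$, strongly convex with some positive modulus, with the following properties. First, $r\le\frac54R^2$ on $\{\Lambda\le R^2\}$. Second, for all $w$ and all $q_j=(a_j,b_j)\in\XX\times\YY$, $0\le j\le n$,
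\begin{equation}\label{e:key}
-\sum_{i=1}^n\pair{a_i}{b_{0,i}}\le\sum_{j=0}^nD_r(w+q_j,w).
\end{equation}
\end{lemma}

\begin{proof}
A \emph{step} has parameters $\lambda\in(0,1)$ and $q_j=(a_j,b_j)$, $0\le j\le n$. It draws independent Bernoulli variables $I_0,\dots,I_n$ of mean $\lambda$, adds $\sum_j(I_j-\lambda)q_j$ to the current point, and earns the reward
\[
\pi=-\lambda(1-\lambda)\sum_{i=1}^n\pair{a_i}{b_{0,i}}.
\]
A \emph{walk} starts from a fixed point and makes $T\ge0$ steps, whose parameters may depend on the earlier Bernoulli variables. We mark the data of step $t$ by a superscript $t$, and we write $w^T=(x^T,y^T)$ for the endpoint. We claim that every walk satisfies
\begin{equation}\label{e:walk}
\E\sum_t\pi^t\le\E\Lambda(w^T).
\end{equation}

To prove this, realize $I_j^t$ as the indicator of $\{\omega_{t,j}\le\lambda^t\}$, where the $\omega_t$ are independent and uniform on $[0,1]^{n+1}$. Let $\omega'$ be an independent copy of $\omega$, and put $\chi_j^t=1_{\{\omega'_{t,j}\le\lambda^t\}}-\lambda^t$. Define
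\[
x'=\sum_{t,j}\chi_j^ta_j^t,\qquad y_i'=\sum_{t,j}\chi_j^tb_{j,i}^t,\qquad
\eta_i=\sum_t\chi_i^tb_{0,i}^t\qquad(1\le i\le n).
\]
Lemma \ref{l:dec}, applied in $\XX$ and in $\XX^*$, gives
\[
\|x'\|_{L_2}\le\beta\|x^T\|_{L_2},\qquad\|y_i'\|_{L_2}\le\beta\|y_i^T\|_{L_2}.
\]
Conditionally on $\omega$, all parameters are fixed, and the $\chi_j^t$ are independent and centered with variance $\lambda^t(1-\lambda^t)$. This has three consequences.
\begin{itemize}
\item We have $\E[\pair{x'}{\sum_i\eta_i}\mid\omega]=-\sum_t\pi^t$.
\item The vectors $\eta_1,\dots,\eta_n$ are conditionally independent and centered.
\item The vector $\eta_i$ has the same conditional law as $\sum_t\chi_0^tb_{0,i}^t=\E[y_i'\mid\omega,(\chi_0^t)_t]$. Hence $\|\eta_i\|_{L_2}\le\|y_i'\|_{L_2}$.
\end{itemize}
Applying Lemma \ref{l:tau}(iii) conditionally on $\omega$, we obtain
\[
\E\sum_t\pi^t\le\|x'\|_{L_2}\Big\|\sum_i\eta_i\Big\|_{L_2}
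\le\Gamma\|x^T\|_{L_2}\Big(\frac1n\sum_i\|y_i^T\|_{L_2}^2\Big)^{1/2}\le\E\Lambda(w^T).
\]
This proves \eqref{e:walk}.

Let $r_0(w)$ be the infimum of $\E[\Lambda(w^T)-\sum_t\pi^t]$ over all walks starting from $w$. By \eqref{e:walk} and the walk with no step, $0\le r_0\le\Lambda$. Make one step from $w$, and continue from each of its finitely many outcomes with a nearly optimal walk, padded with zero steps to a common length. This shows that, for all parameters of the first step,
\begin{equation}\label{e:dp}
r_0(w)+\pi\le\E\,r_0\Big(w+\sum_j(I_j-\lambda)q_j\Big).
\end{equation}
Taking $\lambda=1/2$ and only $q_1$ nonzero, we see that $r_0$ is midpoint convex. It is also locally bounded, so it is convex and continuous.

Convolve $r_0$ with a smooth probability density supported in the ball of radius $\delta$, add $\delta|w|^2$, and call the result $r$. Then $r$ is nonnegative, smooth and strongly convex. For small $\delta$, it is at most $\frac54R^2$ on the compact set $\{\Lambda\le R^2\}$. Since $\pi$ does not depend on $w$, the function $r$ also satisfies \eqref{e:dp}. As $\lambda\downarrow0$,
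\[
\E\,r\Big(w+\sum_j(I_j-\lambda)q_j\Big)=r(w)+\lambda\sum_jD_r(w+q_j,w)+o(\lambda).
\]
Inserting this in \eqref{e:dp}, dividing by $\lambda$ and passing to the limit gives \eqref{e:key}.
\end{proof}

With this function $r$, define
\begin{equation}\label{e:general}
U=r^*,\qquad(x,y)=\nabla U(\xi,m),\qquad\varphi(z)=\min_{y'\in\YY}\big\{r(z,y')-\pair m{y'}\big\}.
\end{equation}
The function $\varphi$ is finite and strongly convex. At each point it is touched from above by a smooth function, so it is differentiable. It is therefore a kernel with $\Omega=\XX$. It depends on the state only through $m$, so it changes only during passes.

\begin{theorem}\label{t:general}
Let $\XX$ be a finite-dimensional normed space, and let $B=\{u\mid\|u\|\le R\}$. The data \eqref{e:general} satisfy Assumption \ref{as} with $\xi_0=0$, $\rho=R/(16\beta^2\tau_n)$ and $\Delta=\frac54R^2$. Consequently, if $C\subset B$ in Problem \ref{prob}, then with $N=2nP$ calls on average,
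\[
\E h(\hat x)-\min h\le\frac{40\,\beta^2\tau_nLR}N.
\]
\end{theorem}

\begin{proof}
Put $w=(x,y)$, so that $\nabla r(w)=(\xi,m)$. From \eqref{e:general},
\begin{equation}\label{e:marg}
U(\cdot,m)=\varphi^*,\qquad\nabla\varphi(x)=\xi,\qquad D_\varphi(z,x)=\min_{y'\in\YY}D_r\big((z,y'),w\big).
\end{equation}
Condition (A1) holds with equality, because $D_{\varphi^*}(\nabla\varphi(z),\nabla\varphi(x))=D_\varphi(x,z)$.

For (A2), use \eqref{e:marg} to choose $q_i=(z_i-x,b_i)$ with $D_r(w+q_i,w)=D_\varphi(z_i,x)$ for $1\le i\le n$. Since $U=r^*$,
\[
U(\xi,m+c)-U(\xi,m)-\pair cy=\sup_{q_0=(a_0,b_0)}\big\{\pair c{b_0}-D_r(w+q_0,w)\big\}.
\]
The entries of $b_0$ sum to zero, so $\pair c{b_0}=-\sum_i\pair{z_i-x}{b_{0,i}}$. By \eqref{e:key}, the supremum is at most $\sum_iD_\varphi(z_i,x)$.

For (A3), choose $v_i\in\XX^*$ with $\|v_i\|\le1$ and $\pair{m_i}{v_i}=\|m_i\|$. Put $y_i'=\rho(v_i-\bar v)$. Then $y'\in\YY$ and $\|y_i'\|\le2\rho=R/\Gamma$, so $\Lambda(u,y')\le R^2$ for $u\in B$. Since $U(0,0)=-\min r\le0$,
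\[
V_u(\xi,m)\ge\pair m{y'}-r(u,y')\ge\rho\sum_i\|m_i\|-\tfrac54R^2.
\]
The error bound follows from Corollary \ref{c:main}.
\end{proof}

\begin{remark}
Turning a martingale inequality into an extremal function is Burkholder's method \cite{Burk}. Kalton, Konyagin and Vesel\'y \cite{KKV} used it to show that a quadratic form is a difference of continuous convex functions exactly when its operator is UMD. Our definition of $r_0$ is modeled on theirs. Foster, Rakhlin and Sridharan \cite{FRS} used Burkholder functions in online learning. What is specific to variance reduction is that one dual jump is paired with $n$ separate primal jumps. Decoupling turns its $n$ components into independent vectors $\eta_i$, and this yields $\tau_n$ where the triangle inequality would yield $n$.
\end{remark}

We next show that $\tau_n$ is the right quantity. The lower bound allows more general calls than Algorithm \ref{alg} uses.

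\begin{definition}\label{d:call}
The set $C$ is known to the method. In a \emph{general call}, the method chooses an index $i$ and a function $\psi\in\Gamma_0(\XX)$. We require that $g+\psi$ be proper and have a unique minimizer for every Lipschitz convex $g$ with domain $C$. The method receives the minimizer $z$ of $h_i+\psi$ and the germ of $h_i$ at $z$. It may be adaptive and randomized, and it outputs a point of $C$.
\end{definition}

This covers \eqref{e:z} for every kernel and every stepsize. Taking for $\psi$ the indicator function of a point gives values and subgradients.

For a normed space $\ZZ$, let $\ell_p^D(\ZZ)$ be $\ZZ^D$ with the norm $(\frac1D\sum_j\|x_j\|^p)^{1/p}$.

\begin{theorem}\label{t:lower}
Let $\ZZ\ne\{0\}$ be a finite-dimensional normed space, let $1\le p<\infty$, and let $N\ge n\ge2$. There is an integer $D$, bounded by a universal polynomial in $N$, with the following property. Let $\XX=\ell_p^D(\ZZ)$ and $C=\{x\mid\max_j\|x_j\|\le R\}$. For every method making at most $N$ general calls, some instance of Problem \ref{prob} on $C$ satisfies
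\[
\E h(\hat x)-\min h\ge\frac{\tau_n(\ZZ)\,LR}{200N}.
\]
\end{theorem}

\begin{proof}
By scaling, we may take $L=R=1$. We construct a random instance with finitely many possible values. By averaging over the random choices of the method, it suffices to bound the mean error of a deterministic method on this instance.

\smallskip\noindent\emph{The instance.} Write $\tau_n=\tau_n(\ZZ)$ and put
\[
K=\lfloor n/2\rfloor,\quad k=\lfloor K/8\rfloor,\quad T=\lfloor8N/K\rfloor+1,\quad D=TM,\quad\delta=M^{-1/4},
\]
where the integer $M$ will be chosen at the end. Index the coordinates by $(t,j)$, with $1\le t\le T$ and $1\le j\le M$. Let $v_1,\dots,v_K$ in the unit ball of $\ZZ^*$ attain $\tau_K$. Take independent signs $\eps_{l,t,j}$. For $1\le l\le K$, define $a_{l,0}=0$ and, for $1\le t\le T$,
\[
\lambda_{l,t}(x)=\frac1D\sum_{j=1}^M\eps_{l,t,j}\pair{x_{t,j}}{v_l},\qquad
a_{l,t}=\sum_{s=1}^t(-1)^{t-s}\lambda_{l,s}-\delta t.
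\]
On $C$, the $l$th pair of functions is
\[
h_{2l-1}=\max_{t\text{ odd}}a_{l,t},\qquad h_{2l}=\max_{t\text{ even}}a_{l,t},
\]
where $0\le t\le T$. If $n$ is odd, let $h_n=0$ on $C$. These functions are $1$-Lipschitz for $p=1$, and hence for every $p$. Adding the pieces of indices $T$ and $T-1$ gives
\begin{equation}\label{e:pairlow}
h_{2l-1}+h_{2l}\ge\lambda_{l,T}-2\delta T.
\end{equation}

\smallskip\noindent\emph{The optimal value.} Choose $u\in C$ such that
\[
\Big\langle u_{t,j},\sum_l\eps_{l,t,j}v_l\Big\rangle=-\Big\|\sum_l\eps_{l,t,j}v_l\Big\|,
\]
with $u_{t,j}$ the same function of $(\eps_{l,t,j})_l$ for all $(t,j)$. Then $\E\lambda_{l,t}(u)=-c_l/T$, where $c_l$ does not depend on $t$ and $\sum_lc_l=\tau_K$. The variance of $\lambda_{l,t}(u)$ is at most $1/(T^2M)$. The alternating sum in $a_{l,t}(u)$ has mean $-c_l/T$ for odd $t$ and mean $0$ for even $t$. For every $t$, it deviates from this mean by at most $\sum_{s\le T}|\lambda_{l,s}(u)+c_l/T|$, whose expectation is at most $\delta^2$. Hence
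\begin{equation}\label{e:opt}
n\,\E\min h\le-\frac{\tau_K}T+2K\delta^2.
\end{equation}

\smallskip\noindent\emph{What the calls reveal.} Consider the following simulated run. Suppose that a function of pair $l$ is called, and that this pair has been called $t_0$ times before. Let $t\in\{t_0,t_0+1\}$ have the parity of the pieces of that function. Answer the call using only the pieces of index at most $t$.

Up to and including this answer, the simulation has not read any sign $\eps_{l,s,j}$ with $s>t$. The returned point $z$ lies in $C$. Conditionally on the signs read so far, Chebyshev's inequality therefore gives, for each $s>t$,
\[
\mathsf P\big(|\lambda_{l,s}(z)|\ge\delta\big)\le\frac1{M\delta^2}=\delta^2.
\]
If none of these events occurs, then $a_{l,s}(z)<a_{l,t}(z)$ for all $s>t$ of the same parity as $t$. The true function then agrees with the truncated one near $z$. By convexity and uniqueness of the minimizer, the simulated answer is the true answer.

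Let $A$ be the set of pairs called at least $T$ times in the simulation. Then $|A|\le N/T<K/8$, so $|A|\le k$. For $l\notin A$, the signs $\eps_{l,T,j}$ are never read, and the same probability bound applies to $\lambda_{l,T}$ at the simulated output. Thus, outside an event of probability at most $(NT+K)\delta^2$, the true and simulated runs coincide and
\[
|\lambda_{l,T}(\hat x)|<\delta\qquad\text{for all }l\notin A.
\]

\smallskip\noindent\emph{The value at the output.} For every set $A'$ of at most $k$ pairs and every $x\in C$,
\[
\sum_{l\in A'}\lambda_{l,T}(x)\ge-\frac1T\cdot\frac1M\sum_{j=1}^M\Big\|\sum_{l\in A'}\eps_{l,T,j}v_l\Big\|.
\]
For fixed $A'$, the $M$ norms are independent, lie in $[0,K]$, and have mean at most $\tau_k$. By Hoeffding's inequality and a union bound, their average is at most $\tau_k+\delta$ for all such $A'$, outside an event of probability at most $2^K\exp(-2\sqrt M/K^2)$. Outside the two exceptional events, \eqref{e:pairlow} gives
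\[
n\,h(\hat x)\ge-\frac{\tau_k+\delta}T-K\delta-2K\delta T.
\]
In every case, \eqref{e:pairlow} gives $n\,h(\hat x)\ge-K(1+2\delta T)$.

We have $K\le N$ and $T\le9N$. If $M$ is a sufficiently large universal polynomial in $N$, these estimates and \eqref{e:opt} imply
\[
\E\big[h(\hat x)-\min h\big]\ge\frac{\tau_K-\tau_k}{nT}-\frac1{600N}.
\]
Lemma \ref{l:tau} gives $\tau_k\le\tau_K/2$. Since $n\le3K$, we also have $\tau_n\le3\tau_K$ and $nT\le25N$. The first term is therefore at least $\tau_n/(150N)$. As $\tau_n\ge1$, the theorem follows.
\end{proof}

Let $\mathcal E_{n,N}(\XX)$ be the minimax expected error for Problem \ref{prob} with at most $N$ general calls, in the worst case over sets $C$ contained in the ball of radius $R$.

\begin{corollary}\label{c:minimax}
Let $n\ge2$ and $N\ge4n$.
\begin{enumerate}
\item For every finite-dimensional normed space $\ZZ\ne\{0\}$,
\[
\frac{\tau_n(\ZZ)LR}{200N}\le\sup_D\mathcal E_{n,N}\big(\ell_2^D(\ZZ)\big)\le\frac{1280\,\beta(\ZZ)^2\tau_n(\ZZ)LR}N.
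\]
\item For $1<p<\infty$, with constants depending only on $p$,
\[
\sup_d\mathcal E_{n,N}(\ell_p^d)\asymp\sup_d\mathcal E_{n,N}(S_p^d)\asymp\frac{n^{\max\{1/2,\,1-1/p\}}LR}N.
\]
\item For some $d$ polynomial in $N$, there is a polytope $C$ in the simplex of $\ell_1^d$, containing the uniform vector, on which the minimax error is at least $\sqrt nL/(300N)$. The same holds for density matrices with the trace norm.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): Fubini's theorem gives $\beta(\ell_2^D(\ZZ))=\beta(\ZZ)$. Lemma \ref{l:tau}(ii), applied in each coordinate, gives $\tau_n(\ell_2^D(\ZZ))\le4\tau_n(\ZZ)$. Now combine Theorem \ref{t:general}, Corollary \ref{c:main}(ii) and Theorem \ref{t:lower}.

(ii): The upper bounds follow in the same way from \eqref{e:lp}. For the lower bounds, take $\ZZ=\ell_p^n$. Lemma \ref{l:tau}(i) and the coordinate vectors show that $\tau_n(\ZZ)\ge\max\{\sqrt{n/2},n^{1-1/p}\}$. The space $\ell_p^D(\ZZ)$ is isometric to $\ell_p^{nD}$, and hence to the real diagonal matrices in $S_p^{nD}$. A call depends only on the restriction of $\psi$ to $C$, so Theorem \ref{t:lower} transfers along affine isometric embeddings.

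(iii): Take $\ZZ=\RR$, $p=1$ and $R=1$. The map $x\mapsto(1+x_j,1-x_j)_j/(2D)$ embeds $C=[-1,1]^D$ isometrically in the simplex of $\ell_1^{2D}$. For density matrices, use the diagonal.
\end{proof}

\begin{remark} We end with the origin of the lower bound and the scope of the results.
\begin{enumerate}
\item For $\ZZ=\RR$ and $p=2$, Theorem \ref{t:lower} recovers the order $\sqrt n/N$ of \cite{WS}. We borrow from that work the use of $n/2$ chains, each alternating between two functions. Shifted maxima of affine functions go back to Nemirovski \cite{Nem}. In our construction all the chains share the same coordinates, which is how $\tau_n$ enters.
\item We do not claim that the factors $\beta^2$ and $\log d$ are optimal. The lower bound in Corollary \ref{c:minimax}(iii) is proved for a subset of the simplex, and not for the whole simplex.
\item Our bounds count exact proximal evaluations. The kernels of Theorem \ref{t:general} are not explicit, so that theorem concerns the number of calls only. A term composed with a linear operator is activated through its own proximity operator. Unlike \cite{DV}, we do not split the operator off.
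\end{enumerate}
\end{remark}

\end{document}
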